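# The Optimal Fairness Impact of Private Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy can cost some groups more accuracy than others. Existing upper bounds on this disparity concern particular mechanisms and models, and usually assume convexity. This paper determines, up to logarithmic factors, the smallest disparity that any private binary classifier can guarantee when unlabeled public data are available.

For every class of VC dimension $d$ and every data distribution, an $\epsilon$-differentially private learner reproduces the predictions of the non-private empirical risk minimizer on all but an expected $\tilde O(\sqrt{d/n}/\epsilon)$ fraction of the population. No convexity, margin or uniqueness is assumed. The learner uses no group information, and its excess risk gap is $\tilde O(\sqrt{d/n}/(\epsilon\gamma))$ over all groups of mass at least $\gamma$ at once. A matching lower bound holds even for approximate privacy. The standard accuracy-optimal learner can need $d^2/\epsilon^2$ samples where $\tilde O(d/\epsilon^2)$ suffice.

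## 1 Introduction

A classifier used for lending or hiring is often expected to protect its training data and to treat groups evenly. Differential privacy (DP) [Dwork et al., 2006] provides the first guarantee, but the accuracy it costs can fall mostly on a few groups [Bagdasaryan et al., 2019].

Tran and Fioretto [2023] study this effect for PATE [Papernot et al., 2018], in which a student learns from public points labeled by a private mechanism. For convex and smooth losses, they bound the gap between group excess risks by the deviation of the private model from the non-private one. They reduce this deviation with soft labels, without using group attributes. Their analysis leaves a basic question open: *how much disparity is due to privacy itself, and how much could a better mechanism remove?*

Accuracy guarantees do not answer it. Two classifiers can have the same error and make their mistakes on different people. To protect groups that it does not know, a private learner must recover the predictions of the non-private model. Without convexity, one record can change those predictions entirely.

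This paper answers the question for binary classification. **(1)** It gives a private learner that reproduces the empirical risk minimizer of any VC class, under any distribution, up to $\tilde O(\sqrt{d/n}/\epsilon)$ expected disagreement. **(2)** It proves that this rate, and the resulting bound on the excess risk gap, are optimal up to logarithmic factors. **(3)** It shows that the standard learner can need a factor $\tilde\Omega(d)$ more data. **(4)** It shows that the new learner retains the standard accuracy guarantee, up to logarithms, and privately certifies how many predictions it changed.

## 2 Related Work

Cummings et al. [2019] and Sanyal et al. [2022] give settings where privacy, accuracy and fairness are incompatible. Tran et al. [2021] introduce the excess risk gap and analyze it for output and gradient perturbation. Xu and Chen [2026] study noisy gradient descent on two-layer networks. Besides Tran and Fioretto [2023], the closest work is Mangold et al. [2023]. They show that the fairness effect of privacy vanishes with $n$ for strongly convex objectives, with a constant that depends on the model's margins. None of these results is a distribution-free bound for a general class.

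With unlabeled public data, every VC class is privately learnable by the exponential mechanism over a cover [Beimel et al., 2014; Alon et al., 2019]. Block et al. [2024] obtain oracle-efficient learners using Gaussian perturbations on public points. These guarantees concern overall risk.

Caponnetto and Rakhlin [2006] prove that almost-minimizers of the empirical risk over a Donsker class have vanishing diameter. The present argument needs their packing numbers at every scale. It starts from a block version of the relation between stability and generalization of Mukherjee et al. [2006].

The reductions from robustness to privacy of Asi et al. [2023] and Hopkins et al. [2023] require stability under a number of changes proportional to dimension$/\epsilon$. Even a majority vote is not stable under $d/\epsilon$ changes until $n\gtrsim d^2/\epsilon^2$. Linder et al. [2025] and Afzali et al. [2026] privately evaluate functions that are stable under deletions. The mechanism below uses the sensitivity filter of Cummings and Durfee [2020]. Its sequence of Gaussian tilts is inspired by stochastic localization [Eldan, 2013], and its choice of scale by smooth sensitivity [Nissim et al., 2007].

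## 3 Preliminaries: Differential Privacy

Datasets are finite multisets. Two are *adjacent* if they differ by the addition or removal of one record.

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$.

The *sensitivity* of a real function is its largest change between adjacent datasets. Adding Laplace noise of scale $b/\epsilon$ to a function of sensitivity $b$ is $\epsilon$-DP. Sampling with density proportional to $e^{\Psi_D(s)}$, relative to a fixed measure, is $2b$-DP if each $\Psi_D(s)$ has sensitivity $b$. This is the exponential mechanism [McSherry and Talwar, 2007]. Privacy losses add under adaptive composition.

## 4 Problem Settings and Goals

Let $\mathcal F$ be a class of classifiers $\mathcal X\to\{\pm1\}$ of VC dimension $d\ge1$, taken countable for measurability. The private dataset $D$ holds $n\ge\max\{d,3\}$ independent samples from an unknown distribution $\Pi$. The public dataset $\bar D=(\bar x_1,\dots,\bar x_m)$ holds independent unlabeled samples from $\Pi$, with $\sqrt{nd}\le m\le n$.

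Write $\ell_f(x,y)=\mathbf 1[f(x)\ne y]$ and $\mathcal L(f;D)=\sum_{z\in D}\ell_f(z)$. The non-private model is any minimizer
$$f^*\in\arg\min_{f\in\mathcal F}\mathcal L(f;D).$$
Tran and Fioretto [2023] compare with the student trained on noiseless votes. A comparison across all private learners needs a baseline that does not depend on the mechanism, so this paper uses $f^*$, as do Tran et al. [2021] and Mangold et al. [2023].

Let $\operatorname{dis}_\Pi(f,f')=\Pr_\Pi[f(x)\ne f'(x)]$, with empirical versions $\operatorname{dis}_D$ and $\operatorname{dis}_{\bar D}$. Throughout, $\epsilon\le1$ and $L=\log(3n)$. The letter $C$ and the symbols $\lesssim,\gtrsim$ involve absolute constants only.

**Privacy.** A learner outputs a classifier $\tilde f$. It must be DP with respect to $D$ for every $\bar D$. The number $n$ is a public parameter.

**Fairness.** A group is any measurable set $G\subseteq\mathcal X\times\{\pm1\}$. Its excess risk is
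$$R(G)=\mathbb E_{\tilde f}\Pr_\Pi[\tilde f(x)\ne y\mid G]-\Pr_\Pi[f^*(x)\ne y\mid G].$$

**Definition 2.** The *fairness gap* at mass $\gamma$ and the *flipping probability* are
$$\xi_\gamma=\sup_{\Pi(G),\,\Pi(G')\ge\gamma}\big(R(G)-R(G')\big),\qquad p^{\leftrightarrow}=\mathbb E_{\tilde f}\operatorname{dis}_\Pi(\tilde f,f^*).$$

Both are functions of $(D,\bar D)$. The supremum models an auditor who may choose the groups after seeing the data. Since $|\mathbf 1_G/\Pi(G)-\mathbf 1_{G'}/\Pi(G')|\le1/\gamma$,
$$\xi_\gamma\le p^{\leftrightarrow}/\gamma.\tag{1}$$
Likewise, privacy changes each group's expected rate of positive predictions by at most $p^{\leftrightarrow}/\gamma$. This controls its effect on demographic parity and equalized odds.

## 5 Fairness Analysis: Roadmap

**A fairness bound.** The main result is the following.

**Theorem 1.** *For every $\mathcal F$ there is an $\epsilon$-DP learner, which outputs $\tilde f\in\mathcal F$ and uses no group information, such that for every $\Pi$, every choice of $f^*$ and every $\gamma>0$,*
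$$\mathbb E\,p^{\leftrightarrow}\lesssim\frac{L^5}{\epsilon}\sqrt{\frac dn},\qquad \mathbb E\,\xi_\gamma\lesssim\frac{L^5}{\epsilon\gamma}\sqrt{\frac dn}.$$
*The same learner satisfies*
$$\frac1n\,\mathbb E\big[\mathcal L(\tilde f;D)-\mathcal L(f^*;D)\big]\lesssim\frac{dL}{\epsilon n}+\frac{dL}{m}.$$

No learner does substantially better, even if it knows $\Pi$ and may output classifiers outside $\mathcal F$.

**Theorem 2.** *For every $d$ there are a class of VC dimension $d$ and a distribution with the following property. For all $n\ge d$, all $m$, all $\delta\le\epsilon/500$ and all $\gamma\in[\frac1{2d},\frac12]$, every $(\epsilon,\delta)$-DP learner has*
$$\mathbb E\,\xi_\gamma\gtrsim\min\Big\{1,\ \frac1{\epsilon\gamma}\sqrt{\frac dn}\Big\}.$$

By (1) with $\gamma=1/2$, the bound on $p^\leftrightarrow$ is also optimal up to logarithms. For constant $\epsilon,\gamma$ and $m=n$, privacy thus adds $\tilde O(d/n)$ to the overall training error, while the unavoidable gap between groups is of order $\sqrt{d/n}$.

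The *standard learner* [Beimel et al., 2014; Alon et al., 2019] keeps one classifier per labeling of $\bar D$ and samples among them with weights $e^{-\epsilon\mathcal L(f;D)/2}$. It does not attain this rate.

**Proposition 1.** *If $m\ge4d$ and $n\le d^2/\epsilon^2$, there are a class of VC dimension $d$ and a distribution on which the standard learner has $\mathbb E\,p^\leftrightarrow\gtrsim1$.*

The reason is that this learner favors classifiers with many near-copies, and $f^*$ has no such preference.

Section 6 builds a mechanism that avoids this bias and bounds its deviation by a quantity $\kappa(D)$. Section 7 bounds $\kappa(D)$ for random data. Section 8 assembles the learner. The proofs are in Appendix A and the privacy analysis is in Appendix B. In Sections 6–8, $\epsilon\ge1/(3n)$ denotes the budget of each of the learner's three steps.

## 6 Algorithm's Components

Represent $f$ by the unit vector $v_f=(f(\bar x_1),\dots,f(\bar x_m))/\sqrt m$, so that $\|v_f-v_{f'}\|^2=4\operatorname{dis}_{\bar D}(f,f')$. Let $V=\{v_f:f\in\mathcal F\}$. For any dataset $E$, define
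$$e_E(v)=\min_{f:\,v_f=v}\mathcal L(f;E)-\min_{f\in\mathcal F}\mathcal L(f;E),\qquad N_\tau(E)=\{v\in V:e_E(v)\le\tau\}.$$
Each $e_E(v)$ has sensitivity at most $2$. Let $P(A,u)$ be the largest number of points of $A$ at pairwise Euclidean distances greater than $u$. Set $\tau_0=L/\epsilon$ and $\theta=\epsilon/(18L)$.

**Definition 3.** The *ambiguity* $\kappa(D)$ is the infimum of all $\kappa\ge1/n$ such that
$$\log P(N_\tau(D),u)\le\frac{\kappa\,(\tau+\tau_0)}{u^2}\qquad\text{for all }\tau\ge0,\ u\ge\sqrt\kappa.\tag{2}$$

It measures how fast distinct competitors to $f^*$ appear as more mistakes are allowed. Every $\kappa>\kappa(D)$ satisfies (2), and $\kappa(D)\le4$. The mechanism takes a radius $r>0$ and has three components.

**$A_1$: Removing near-copies.** A *greedy scan at radius $r$* goes through a list and keeps a point if it is farther than $r$ from all points kept so far. Each kept point is mapped to itself. Each other point is mapped to an earlier kept point within distance $r$. Ties follow a fixed order.

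Let $\pi_E$ be the map obtained by scanning $V$ in nondecreasing order of $e_E$. Then $\|\pi_E(v)-v\|\le r$ and $e_E(\pi_E(v))\le e_E(v)$, and distinct values of $\pi_E$ are more than $r$ apart.

**$A_2$: Controlling sensitivity.** The map $\pi_E$ can change completely when one record changes. The filter of Cummings and Durfee [2020] repairs this. For a real function $g$ of datasets, put $g^\theta(\emptyset)=g(\emptyset)$. Recursively, let $g^\theta(D)$ be the point nearest to $g(D)$ in
$$\bigcap_{z\in D}\big[g^\theta(D-z)-\theta,\ g^\theta(D-z)+\theta\big].$$

**Lemma 1.** *The function $g^\theta$ is well defined, has sensitivity at most $\theta$, and satisfies*
$$\min_{E\subseteq D}\{g(E)+\theta|D\setminus E|\}\le g^\theta(D)\le\max_{E\subseteq D}\{g(E)-\theta|D\setminus E|\}.$$

For a vector $s\in\mathbb R^m$ of soft labels, let $g_{s,v}(E)=\langle s,\pi_E(v)\rangle$ and define the score
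$$\Psi_D(s)=\max_{v\in V}\big\{g_{s,v}^\theta(D)-\theta\,e_D(v)\big\}.$$

**$A_3$: Releasing soft labels in stages.** Set
$$\bar r=\frac{16r}{\sqrt\theta},\qquad\alpha=L^2\bar r^2,\qquad\lambda_j=128^{\,j-1}\frac L\alpha,\qquad J=\lceil L\rceil+1.$$
Let $\varphi_\lambda$ be the density of $\mathcal N(0,\lambda I_m)$. Starting from $s_0=0$, draw $s_j$ for $j=1,\dots,J$ with density proportional to
$$\varphi_{\lambda_j}(s)\exp\big(\Psi_D(s+s_{j-1})\big).\tag{3}$$
The output is $\hat s=s_J/\lambda_J$.

The first stage reveals little, so it distorts the comparison between distant competitors only slightly. Later stages reveal more and distort more. However, the previous soft labels act as a regularizer of comparable strength, and they keep each stage close to the preceding one.

**Theorem 3.** *For every $r$, the release of $\hat s$ is $\epsilon$-DP. If $|D|\le n$ and $r^2>\kappa(D)$, then with probability at least $1-1/(3n)$, every $v^*\in N_0(D)$ satisfies*
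$$\|\hat s-v^*\|^2\le C_0L^4r^2/\epsilon,$$
*where $C_0$ is an absolute constant.*

This bound holds for each fixed dataset, and the dimension enters only through $\kappa(D)$.

## 7 Data Properties

It remains to show that random data have small ambiguity. Let $\mathcal F_\tau=\{f:\mathcal L(f;D)\le\mathcal L(f^*;D)+\tau\}$. Let $P_\Pi(\mathcal S,\rho)$ be the largest number of classifiers in $\mathcal S$ with pairwise $\operatorname{dis}_\Pi$ greater than $\rho$.

**Theorem 4.** *For every $\Pi$ there is a random variable $\kappa_1(D)\ge\sqrt{d/n}$ with $\mathbb E\kappa_1\lesssim L\sqrt{d/n}$ such that*
$$\log P_\Pi(\mathcal F_\tau,\rho)\lesssim\frac{\kappa_1\tau}{\rho}\qquad\text{for all }\tau\ge1,\ \rho\ge224\,\kappa_1.$$

If there were many well-separated near-minimizers, one of them would clearly beat $f^*$ once a small block of fresh samples was added. But the expected gain from retraining, per added sample, is at most the generalization gap.

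## 8 Mitigation Solution

The complete learner has three steps.

1. **Measure the ambiguity.** Release $r^2=\kappa(D)\,e^{3+\zeta}$, where $\zeta$ is Laplace with scale $2/L$. Set $\Delta=C_0L^4r^2/\epsilon$.
2. **Label the public data.** Release $\hat s$ by (3).
3. **Train the student.** For each $v\in V$, fix a classifier $f_v$ with vector $v$, without looking at $D$. Sample $v$ from $\{v\in V:\|v-\hat s\|^2\le\Delta\}$, or from $V$ if this set is empty, with weights $e^{-\epsilon\mathcal L(f_v;D)/2}$. Output $\tilde f=f_v$ and $\Delta$.

**Corollary 1** (Theorem 3). *This learner is $3\epsilon$-DP. For all fixed $\bar D$ and $D$ with $|D|\le n$, with probability at least $1-1/n$, we have $\Delta\lesssim L^4\kappa(D)/\epsilon$, and every minimizer $f^*$ satisfies*
$$\|v_{f^*}-\hat s\|^2\le\Delta,\qquad\operatorname{dis}_{\bar D}(\tilde f,f^*)\le\Delta.$$

Thus $\Delta$ is a publishable certificate of the fraction of public predictions that privacy changed. Theorem 1 follows from Corollary 1 and Theorem 4, with budget $\epsilon/3$ per step.

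## 9 Discussion, Limitations, and Conclusions

The fairness impact of privacy vanishes for every VC class, uniformly over distributions and over groups of a given mass. The optimal rate is reached without group attributes. Up to logarithms, the hardest class is the one in the proof of Theorem 2, which consists of $d$ separate majority votes.

The learner takes exponential time, and the power of $L$ is not optimized. The results concern binary classification under the 0/1 loss. For $\gamma=1/(2d)$ the lower bound uses groups from a fixed partition, but for larger $\gamma$ its groups depend on the data. A few groups known in advance may therefore admit a better rate. Finally, the guarantee is relative to $f^*$. It limits the disparity that privacy adds and does not remove any unfairness already present in the non-private model.

## References

- Afzali, Ashtiani, Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
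- Alon, Bassily, Moran. Limits of private learning with access to public data. NeurIPS, 2019.
- Asi, Ullman, Zakynthinou. From robustness to privacy and back. ICML, 2023.
- Bagdasaryan, Poursaeed, Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS, 2019.
- Beimel, Nissim, Stemmer. Learning privately with labeled and unlabeled examples. arXiv:1407.2662, 2014.
- Block, Bun, Desai, Shetty, Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
- Boucheron, Bousquet, Lugosi. Theory of classification: a survey of some recent advances. ESAIM: PS, 2005.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford, 2013.
- Caponnetto, Rakhlin. Stability properties of empirical risk minimization over Donsker classes. JMLR, 2006.
- Cummings, Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.
- Cummings, Gupta, Kimpara, Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct, 2019.
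- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- Hopkins, Kamath, Majid, Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
- Linder, Raskhodnikova, Smith, Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
- Mangold, Perrot, Bellet, Tommasi. Differential privacy has bounded impact on fairness in classification. ICML, 2023.
- McSherry, Talwar. Mechanism design via differential privacy. FOCS, 2007.
- Mukherjee, Niyogi, Poggio, Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. Adv. Comput. Math., 2006.
- Nissim, Raskhodnikova, Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
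- Papernot, Song, Mironov, Raghunathan, Talwar, Erlingsson. Scalable private learning with PATE. ICLR, 2018.
- Sanyal, Hu, Yang. How unfair is private learning? UAI, 2022.
- Tran, Dinh, Fioretto. Differentially private empirical risk minimization under the fairness lens. NeurIPS, 2021.
- Tran, Fioretto. On the fairness impacts of private ensembles models. IJCAI, 2023.
- Xu, Chen. Differential privacy in two-layer networks: how DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

## Appendix A: Missing Proofs

The proofs use the following standard facts [Boucheron et al., 2005, 2013].

- **(F1)** Let $w\sim\mathcal N(0,\lambda I)$. If $W$ is finite with covering numbers $\operatorname{Cov}(W,u)$, then $\mathbb E\max_{b\in W}\langle w,b\rangle\lesssim\sqrt\lambda\int_0^\infty\sqrt{\log\operatorname{Cov}(W,u)}\,du$. If $X$ is a $K$-Lipschitz function of $w$, then $\mathbb Ee^{q(X-\mathbb EX)}\le e^{q^2\lambda K^2/2}$.
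- **(F2)** The deviation $U=\sup_f|\mathcal L(f;D)/n-\int\ell_f\,d\Pi|$ satisfies $\mathbb EU\lesssim\sqrt{d/n}$. Also, $\log P_\Pi(\mathcal F,\rho)\lesssim d\log(2/\rho)$ for $\rho\le1$.
- **(F3)** For some $\beta\lesssim dL/m$, with probability at least $1-1/n$, both samples $S\in\{D,\bar D\}$ satisfy $\operatorname{dis}_S\le2\operatorname{dis}_\Pi+\beta$ and $\operatorname{dis}_\Pi\le2\operatorname{dis}_S+\beta$ on all pairs from $\mathcal F$.

### A.1 Proof of Lemma 1

Induct on $|D|$. The datasets $D-z$ and $D-z'$ are equal or share the neighbor $D-z-z'$, so their values differ by at most $2\theta$. The intervals therefore meet pairwise, and so have a common point. The sensitivity bound holds by construction. Moreover,
$$g^\theta(D)\le\max\Big\{g(D),\ \max_{z\in D}g^\theta(D-z)-\theta\Big\}.$$
Induction gives the upper bound, and the lower bound is symmetric. ∎

### A.2 Proof of Theorem 3

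Privacy is proved in Appendix B. Fix $D$ with $|D|\le n$ and $r^2>\kappa(D)$. Define a finite set and a cost on it by
$$A=\{\pi_E(v):E\subseteq D,\ v\in V\},$$
$$c(a)=\theta\min\{e_D(v)+|D\setminus E|:E\subseteq D,\ \pi_E(v)=a\}.$$
Some $a_0\in A$ has cost zero. For every $s$ and every $a\in A$,
$$\min_{b\in A:\ \|b-a\|\le2r}\{\langle s,b\rangle+c(b)\}-2c(a)\ \le\ \Psi_D(s)\ \le\ \max_{b\in A}\{\langle s,b\rangle-c(b)\}.\tag{4}$$

The upper bound is immediate from Lemma 1. For the lower bound, take the $v$ attaining $c(a)$, so that $\theta e_D(v)\le c(a)$. For each $E\subseteq D$, the point $b=\pi_E(v)$ is within $2r$ of $a$, and $\theta|D\setminus E|\ge c(b)-\theta e_D(v)$. Now apply the lower bound of Lemma 1 to $g_{s,v}$.

Let $A_t=\{a\in A:c(a)\le t\}$. If $a=\pi_E(v)$ and $k=|D\setminus E|$, then
$$e_D(a)\le e_E(a)+2k\le e_E(v)+2k\le e_D(v)+4k.$$
Hence $A_t\subseteq N_{4t/\theta}(D)$. Since $\theta\tau_0\le1$, inequality (2) gives
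$$\log P(A_t,u)\le\frac{(4t+1)r^2}{\theta u^2}=\frac{(4t+1)\bar r^2}{256\,u^2}\qquad(u\ge r).\tag{5}$$
Every point of $A_t$ comes from one of at most $(n+1)^{t/\theta}$ subsets $E$, and each subset contributes an $r$-separated set. Therefore
$$\log|A_t|\le tL/\theta+\log P(A_t,r)\le6tL/\theta\qquad(t\ge1).\tag{6}$$

Scan $A$ greedily at radius $\bar r$, in nondecreasing order of cost. This gives centers $\mathcal C\subseteq A$ and a map $\omega:A\to\mathcal C$ with $\|a-\omega(a)\|\le\bar r$ and $c(\omega(a))\le c(a)$. By (5), $|\mathcal C\cap A_t|\le e^{(4t+1)/256}$, so
$$\sum_{a\in\mathcal C}e^{-c(a)/32}=\frac1{32}\int_0^\infty e^{-t/32}|\mathcal C\cap A_t|\,dt\le3.\tag{7}$$

Two nonnegative functions measure the effect of a noise vector $w$:
$$\Phi(w)=\max_{b\in A}\Big\{|\langle w,b-\omega(b)\rangle|-\frac{c(b)}8\Big\},$$
$$M_\lambda(w,a)=\max\Big\{0,\ \ \frac{\|w\|^2}\lambda-2m,\ \ \max_{b\in A}\Big[|\langle w,b-a\rangle|-\frac\lambda4\|b-a\|^2-\frac{c(b)}4\Big]\Big\}.$$

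**Lemma 2.** *If $\lambda\alpha\ge1$, $w\sim\mathcal N(0,\lambda I_m)$ and $a\in A$, then*
$$\mathbb E\exp\big(\Phi(w)+M_\lambda(w,a)/16\big)\le e^{C\lambda\alpha}.$$
*In particular, $\mathbb EM_\lambda(w,a)\lesssim\lambda\alpha$.*

*Proof.* For an integer $t\ge1$, let $W_t=\{\pm(b-\omega(b)):b\in A_t\}$ and $X_t=\max_{h\in W_t}\langle w,h\rangle$. The set $W_t$ lies in the ball of radius $\bar r$.

For $r\le u\le\bar r$, its covering number is at most $2P(A_t,u)\,|\mathcal C\cap A_t|$, whose logarithm is $\lesssim t\bar r^2/u^2$ by (5). For $u<r$, use (6). Since $\log(\bar r/r)\lesssim L$, (F1) gives
$$\mathbb EX_t\lesssim\sqrt\lambda\Big(r\sqrt{tL/\theta}+\bar r\sqrt t\,\log(\bar r/r)\Big)\lesssim\sqrt{t\lambda\alpha}.$$
Thus $\mathbb EX_t\le t/16+C\lambda\alpha$. Also $\Phi\le\sup_t\{X_t-(t-1)/8\}$, and each $X_t$ is $\bar r$-Lipschitz. It follows that
$$\mathbb Ee^{2\Phi}\le e^{C\lambda\alpha}\sum_{t\ge1}e^{-t/8}\,\mathbb Ee^{2(X_t-\mathbb EX_t)}\le e^{C'\lambda\alpha}.$$

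Next, $\|b-a\|^2\ge\frac12\|\omega(b)-a\|^2-\bar r^2$. So the third entry of $M_\lambda$ is at most $\Phi+M^\circ+\lambda\bar r^2/4$, where
$$M^\circ=\max_{b\in\mathcal C}\Big\{|\langle w,b-a\rangle|-\frac\lambda8\|b-a\|^2-\frac{c(b)}8\Big\}.$$
Since $\mathbb Ee^{|\langle w,b-a\rangle|/4}\le2e^{\lambda\|b-a\|^2/32}$, inequality (7) gives $\mathbb Ee^{M^\circ/4}\le6$. For the second entry,
$$\mathbb Ee^{(\|w\|^2/\lambda-2m)/8}=(4/3)^{m/2}e^{-m/4}\le1.$$
Cauchy–Schwarz now yields $\mathbb Ee^{M_\lambda/8}\le e^{C\lambda\alpha}$. A second application proves the first claim, and Jensen's inequality proves the second. ∎

Call $s'$ *$(\lambda',Q)$-anchored at* $a'\in A$ if $c(a')\le Q$ and
$$|\langle s'-\lambda'a',\,b-a'\rangle|\le\frac{\lambda'}4\|b-a'\|^2+\frac{c(b)}4+Q\qquad\text{for all }b\in A.\tag{8}$$

**Lemma 3.** *Let $s'$ be $(\lambda',Q)$-anchored at $a'$, with $0\le\lambda'\le\lambda$ and $\lambda\alpha\ge L$. Draw $s$ with density proportional to $\varphi_\lambda(s)e^{\Psi_D(s+s')}$. With probability at least $1-e^{-3L}$, some $a\in A$ satisfies*
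$$c(a)+\lambda'\|a-a'\|^2+M_\lambda(s-\lambda a,a)\le64Q+C_1\lambda\alpha,$$
*where $C_1$ is an absolute constant.*

*Proof.* For unit vectors $a,b$, we use the identities
$$\langle a,b-a\rangle=-\tfrac12\|b-a\|^2,\qquad\varphi_\lambda(s)e^{\langle s,a\rangle}=e^{\lambda/2}\varphi_\lambda(s-\lambda a).$$

*The normalizer.* Write $s=\lambda a'+w$. For $b\in A$, inequality (8) and the definition of $M_\lambda$ give
$$\langle s+s',b-a'\rangle\ge-\tfrac34(\lambda+\lambda')\|b-a'\|^2-\tfrac12c(b)-M_\lambda(w,a')-Q.$$
By the lower bound in (4),
$$\Psi_D(s+s')\ge\langle s+s',a'\rangle-M_\lambda(w,a')-3Q-6\lambda r^2.$$
Jensen's inequality and Lemma 2 then give
$$Z:=\int\varphi_\lambda(s)e^{\Psi_D(s+s')}ds\ge\exp\big(\lambda/2+\langle s',a'\rangle-3Q-C\lambda\alpha\big).\tag{9}$$

*The density.* Given $s$, let $b\in A$ maximize $\langle s+s',b\rangle-c(b)$. Put $a=\omega(b)$, and now write $w=s-\lambda a$. The definition of $\Phi$ and inequality (8) give
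$$\langle s,b\rangle\le\langle s,a\rangle+\Phi(w)+c(b)/8,$$
$$\langle s',b\rangle\le\langle s',a'\rangle-\tfrac{\lambda'}4\|b-a'\|^2+c(b)/4+Q.$$
Use the upper bound in (4), together with $c(b)\ge c(a)$ and $\|b-a'\|^2\ge\frac12\|a-a'\|^2-\bar r^2$. Dividing by (9),
$$\frac{\varphi_\lambda(s)e^{\Psi_D(s+s')}}Z\le e^{4Q+C\lambda\alpha}\,\varphi_\lambda(w)\exp\Big(\Phi(w)-\tfrac58c(a)-\tfrac{\lambda'}8\|a-a'\|^2\Big).$$

Let $Y(s)$ be the left side of the inequality in the lemma, for this $a=a(s)$. Multiply the last display by $e^{Y/16}$, bound the term for $a(s)$ by the sum over all centers, and integrate. By (7) and Lemma 2,
$$\mathbb Ee^{Y/16}\le e^{4Q+C\lambda\alpha}\sum_{a\in\mathcal C}e^{-c(a)/2}\int\varphi_\lambda(w)e^{\Phi(w)+M_\lambda(w,a)/16}dw\le e^{4Q+C'\lambda\alpha}.$$
Markov's inequality and $L\le\lambda\alpha$ finish the proof. ∎

We now iterate. The vector $s_0=0$ is $(0,0)$-anchored at $a_0$. Put $\lambda_0=0$ and $Q_j=2C_1\lambda_j\alpha$. The growth factor $128$ ensures $64Q_{j-1}+C_1\lambda_j\alpha\le Q_j$.

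Apply Lemma 3 at each stage. Except with probability $Je^{-3L}\le1/(3n)$, there are $a_1,\dots,a_J\in A$ with
$$c(a_j)+\lambda_{j-1}\|a_j-a_{j-1}\|^2+M_{\lambda_j}(s_j-\lambda_ja_j,a_j)\le Q_j.$$
Indeed, this inequality makes $s_j$ $(\lambda_j,Q_j)$-anchored at $a_j$, as the next stage requires. It has three consequences.

- Since $c(a_1)\le2C_1L$, both $a_1$ and $v^*$ lie in $N_\tau(D)$ for $\tau=8C_1L/\theta$. At $u^2=2r^2(\tau+\tau_0)$, inequality (2) gives $P(N_\tau(D),u)\le e^{1/2}<2$. Hence $\|a_1-v^*\|^2\le u^2\lesssim\alpha$.
- For $j\ge2$, we have $\|a_j-a_{j-1}\|^2\le256\,C_1\alpha$.
- Since $128^{J-1}\ge m$, we have $\|\hat s-a_J\|^2\le(Q_J+2m)/\lambda_J\lesssim\alpha$.

Squared distance on $V$ is a multiple of Hamming distance, so it obeys the triangle inequality. Hence $\|a_J-v^*\|^2\lesssim J\alpha$, and
$$\|\hat s-v^*\|^2\lesssim L\alpha\lesssim L^4r^2/\epsilon.\qquad∎$$

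### A.3 Proof of Theorem 4

For a finite measure $\mu$ on labeled points, let $B$ be a Poisson process with intensity $\mu$, and set
$$X_\mu(f)=\int\ell_f\,d\mu-\mathcal L(f;B).$$
This process is centered. Increasing $\mu$ adds an independent centered process. By Jensen's inequality, $\mathbb E\sup_{f\in\mathcal S}X_\mu(f)$ is therefore nondecreasing in $\mu$.

The next lemma is a one-sided form of Sudakov's inequality, proved by Fano's method.

**Lemma 4.** *Let $\mathcal S\subseteq\mathcal F$ and $k,W>0$, and suppose $\mathbb E\sup_{f\in\mathcal S}X_{k\Pi}(f)\le W$. Then $\log P_\Pi(\mathcal S,\rho)\le2^{13}W^2/(k\rho)$ for all $\rho\ge32W/k$.*

*Proof.* Suppose $f_1,\dots,f_K\in\mathcal S$, with $K\ge2$, are pairwise more than $\rho$ apart and all within $2\rho$ of some $f_0$. Put $g_i=\ell_{f_0}-\ell_{f_i}$. In $L^2(\Pi)$, we have $\|g_i\|^2\le2\rho$ and $\|g_i-g_j\|^2>\rho$ for $i\ne j$.

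Let $t=32W/(k\rho)\le1$ and $\mu_i=\frac k2(1+tg_i)\Pi$, so that $0\le\mu_i\le k\Pi$. Given $B$ with intensity $\mu_i$, estimate $i$ by maximizing
$$T_j=\sum_{z\in B}g_j(z)-\frac k2\int g_j\,d\Pi-\frac{kt}4\|g_j\|^2.$$
Expanding gives
$$T_j-T_i=X_{\mu_i}(f_j)-X_{\mu_i}(f_i)-\frac{kt}4\|g_i-g_j\|^2.$$
An error thus requires $\max_jX_{\mu_i}(f_j)-X_{\mu_i}(f_i)\ge kt\rho/4=8W$. This variable is nonnegative with mean at most $W$, so the error probability is at most $1/8$.

The relative entropy of this Poisson process with respect to the one of intensity $k\Pi/2$ is
$$\frac k2\int\big[(1+tg_i)\log(1+tg_i)-tg_i\big]d\Pi\le\frac k2t^2\|g_i\|^2\le kt^2\rho.$$
The binary entropy of $1/8$ is below $0.38$, so Fano's inequality gives
$$kt^2\rho\ge\tfrac78\log K-0.38\ge\tfrac14\log K.$$
Hence $\log K\le2^{12}W^2/(k\rho)$.

A maximal $2\rho$-separated set is a $2\rho$-cover. Therefore
$$\log P_\Pi(\mathcal S,\rho)\le\log P_\Pi(\mathcal S,2\rho)+2^{12}W^2/(k\rho).$$
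Iterate until the radius reaches $1$, where the packing number is $1$. ∎

For $B$ of intensity $k\Pi$, independent of $D$, define the gain from retraining
$$\Gamma_k(D)=\mathbb E_B\Big[\mathcal L(f^*;D+B)-\min_f\mathcal L(f;D+B)\Big]\ge0.$$
Let $o_j$ be the expected minimum training error rate on $j$ samples. A minimum of averages is at least the average of the minima. Averaging over subsamples of size $n$ thus gives $o_{n+b}\ge o_n$. Conditioning on $|B|=b$ and then averaging over $b$,
$$\mathbb E\Gamma_k\le k\Big(\mathbb E\int\ell_{f^*}d\Pi-o_n\Big)\le k\,\mathbb EU.$$
Define
$$\kappa_1=\sqrt{d/n}+U+\sum_{k\in\{1,2,4,\dots\},\ k\le2n}\Gamma_k/k.$$
By (F2), $\mathbb E\kappa_1\lesssim L\sqrt{d/n}$.

Fix $D$, $\tau\ge1$ and $\rho\ge224\kappa_1$. We may assume $\rho<1$, and hence $\kappa_1<1$. If $\tau>n\kappa_1$, then $\kappa_1\tau>d$ and (F2) gives the claim.

Otherwise, choose a power of two $k\in[\tau/\kappa_1,\,2\tau/\kappa_1)$, so that $1\le k\le2n$. For $f\in\mathcal F_\tau$, we have $\int(\ell_f-\ell_{f^*})\,d\Pi\le\tau/n+2U$. Hence
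$$X_{k\Pi}(f)-X_{k\Pi}(f^*)\le\mathcal L(f^*;D+B)-\mathcal L(f;D+B)+\tau+k(\tau/n+2U).$$
Taking the supremum over $\mathcal F_\tau$ and the expectation over $B$,
$$\mathbb E_B\sup_{f\in\mathcal F_\tau}X_{k\Pi}(f)\le\Gamma_k+3\tau+2kU\le3\tau+2k\kappa_1\le7\tau.$$
Lemma 4 with $W=7\tau$ completes the proof. ∎

### A.4 Proofs of Corollary 1 and Theorem 1

We have $\Pr[|\zeta|>2]=1/(3n)$. Outside this event, $\kappa(D)<r^2\le e^5\kappa(D)$. Theorem 3 then shows that, except with further probability $1/(3n)$, every $v_{f^*}$ lies in the set of step 3. That set has squared diameter at most $4\Delta$, so $\operatorname{dis}_{\bar D}(\tilde f,f^*)\le\Delta$. Together with Appendix B, this proves Corollary 1.

Theorem 1 is trivial for $\epsilon<1/n$. Otherwise, run the learner with budget $\epsilon/3$ per step. Work on the events of (F3) and Corollary 1. Their complements contribute at most $2/n$ to the expected disagreement and to the expected excess training error rate.

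Suppose $u^2\ge8\beta$. By (F3), points of $N_\tau(D)$ that are more than $u$ apart come from classifiers in $\mathcal F_\tau$ with $\operatorname{dis}_\Pi>u^2/16$. Applying Theorem 4 at level $\tau+\tau_0\ge1$ shows that $\kappa(D)\lesssim\kappa_1+\beta$. Therefore
$$\operatorname{dis}_\Pi(\tilde f,f^*)\le2\Delta+\beta\lesssim L^4(\kappa_1+\beta)/\epsilon.$$
Since $m\ge\sqrt{nd}$, we have $\beta\lesssim L\sqrt{d/n}$. Taking expectations bounds $\mathbb E\,p^\leftrightarrow$, and (1) bounds $\mathbb E\,\xi_\gamma$.

For accuracy, let $v^*=v_{f^*}$. The candidate $f_{v^*}$ agrees with $f^*$ on $\bar D$, so $\operatorname{dis}_D(f_{v^*},f^*)\le3\beta$ by (F3). In expectation, the exponential mechanism makes at most $(2/\epsilon')\log|V|$ more mistakes than its best candidate, where $\epsilon'=\epsilon/3$. Sauer's lemma gives $\log|V|\le d\log(m+1)\le dL$, and the last bound of Theorem 1 follows. ∎

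### A.5 Proof of Theorem 2

Let $\mathcal X=[d]\times\{\pm1\}$, and call $\{i\}\times\{\pm1\}$ cell $i$. Let $x$ be uniform, with label equal to its second coordinate. Let $\mathcal F$ contain all classifiers that are constant on each cell. Its VC dimension is $d$. Fix $\bar D$, and write $p_x(D)=\Pr[\tilde f(x)\ne f^*(x)]$.

Call a cell *contested* if its two label counts differ by at least $1$ and at most $2/\epsilon$. For a contested cell $i$, let $D^i$ be $D$ with these two counts exchanged. Then $D^i$ has the same probability and the same contested cells as $D$, and the opposite value of $f^*$ on cell $i$.

The two datasets are at most $4/\epsilon$ additions and removals apart. For $x$ in cell $i$, group privacy gives
$$1-p_x(D)\le e^4p_x(D^i)+4e^4\delta/\epsilon\le e^4p_x(D^i)+\tfrac12.$$
Hence $p_x(D)+p_x(D^i)\ge e^{-4}/2$.

Let $K=\lceil2\gamma d\rceil\le\min\{d,4\gamma d\}$. Let $I(D)$ consist of the first $K$ contested cells, or all of them if there are fewer. Pad it to exactly $K$ cells. Let $G$ be the points of these cells on which $f^*$ is right, and $G'$ those on which it is wrong. Both groups have mass $K/(2d)\ge\gamma$, and
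$$R(G)-R(G')=\frac1K\sum_{x\in G\cup G'}p_x(D).$$
Since $I(D^i)=I(D)$, pairing $D$ with $D^i$ for each $i\in I(D)$ yields $\mathbb E\,\xi_\gamma\gtrsim\mathbb E|I|/K$.

It remains to bound $\mathbb E|I|$. Put $q=\min\{1,\sqrt{d/n}/\epsilon\}$. Each cell holds between $1$ and $4n/d$ samples with probability at least $1-1/e-1/4>1/3$. So with probability at least $1/5$, at least $d/6$ cells do.

Given the cell sizes, cells are contested independently. By the central binomial estimate, each cell of such a size is contested with probability $\gtrsim q$. A sum $Y$ of independent Bernoulli variables with mean $\mu$ satisfies
$$\mathbb E\min\{K,Y\}\ge K\big(1-\mathbb Ee^{-Y/K}\big)\ge K\big(1-e^{-\mu/(2K)}\big)\gtrsim\min\{K,\mu\}.$$
Therefore $\mathbb E|I|\gtrsim\min\{K,dq\}$, and $\mathbb E\,\xi_\gamma\gtrsim\min\{1,q/\gamma\}$, which is the claimed bound. ∎

### A.6 Proof of Proposition 1

Let $\mathcal X=\{0\}\cup[K]$. With probability $1/2$, take $x=0$ and a uniformly random label. Otherwise, take $x$ uniform in $[K]$ with label $+1$. Let $f_S$ equal $-1$ exactly on $S$. The class consists of $f_{\{0\}}$ and all $f_S$ with $S\subseteq[K]$ and $|S|\le d$. Its VC dimension is $d$.

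Let $h$ be the number of negative labels minus the number of positive labels at $x=0$. It is symmetric, has variance $n/2$, and vanishes with probability at most $3/8$. By Chebyshev's inequality, $\Pr[1\le h\le\sqrt n]\ge1/16$. Independently, $\bar D$ has at least $2d$ samples in $[K]$ with probability at least $1/2$. Choose $K$ so large that all private and public samples in $[K]$ are distinct, except with probability $1/64$.

All three events hold together with probability at least $1/64$. Then $f^*=f_{\{0\}}$ is the unique minimizer. At least $\binom{2d}d\ge2^d$ candidates $f_S$, with $S$ a set of $d$ public points, make exactly $h$ more mistakes. The standard learner therefore selects $f^*$ with probability at most
$$2^{-d}e^{\epsilon\sqrt n/2}\le(\sqrt e/2)^d<0.83.$$
Every other output disagrees with $f^*$ at $x=0$, which has mass $1/2$. ∎

## Appendix B: Privacy Analysis

Fix $\bar D$, and let $\epsilon$ be the budget per step.

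*Step 1.* For adjacent $D,D'$, we have $N_\tau(D')\subseteq N_{\tau+2}(D)$. So if $\kappa$ satisfies (2) for $D$, then $(1+2/\tau_0)\kappa$ satisfies it for $D'$. Hence $\log\kappa(D)$ has sensitivity at most $2/\tau_0=2\epsilon/L$, and Laplace noise of scale $2/L$ gives $\epsilon$-DP.

*Step 2.* Fix $r$ and the earlier outputs. The score $\Psi_D(s)$ is continuous in $s$, and $|\Psi_D(s)|\le\|s\|$ by Lemma 1, so (3) defines a probability density. The score has sensitivity at most $3\theta$: the filter contributes $\theta$, and $\theta e_D$ contributes $2\theta$. Each stage is therefore $6\theta$-DP. Since $J\le3L$, the total loss is at most $18L\theta=\epsilon$. This holds for every $r$, whether or not $r^2>\kappa(D)$.

*Step 3.* The candidates depend only on $\bar D$ and on released values, and $\mathcal L(f_v;D)$ has sensitivity at most $1$. This step is $\epsilon$-DP.

By composition, the release of $(\Delta,\hat s,\tilde f)$ is $3\epsilon$-DP. ∎
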